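# The traveling salesman problem with nearly Monge matrices and forbidden arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the traveling salesman problem in which the finite costs satisfy the Monge property and ∞-entries mark forbidden arcs. If no $t\times t$ submatrix is entirely forbidden, the problem is fixed-parameter tractable in $t$, and so is finding a hidden Monge order of the cities. If the order is given and each row and column has a fixed number of forbidden entries, an optimal tour can be found in $O(n\log^2 n)$ time. For symmetric costs, the problem is polynomial whenever the forbidden edges contain no clique of a fixed size. Unless P = NP, excluding a block (respectively, a clique) characterizes the tractable subgraph-closed classes of row–column patterns (respectively, graphs of forbidden edges). We also solve symmetric Demidenko matrices with a fixed number of forbidden edges per city in polynomial time.

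*Keywords:* Traveling salesman problem; Monge property; Forbidden arcs; Fixed-parameter tractability

## 1. Introduction

In the traveling salesman problem (TSP) we are given cities $1,\dots,n$, $n\ge3$, and a cost matrix $C=(c_{ij})$. A *tour* is a directed cycle through all cities, and we seek a tour of minimum total cost. An arc $(i,j)$ has *tail* $i$ and *head* $j$. It is *forward* if $i<j$ and *backward* if $i>j$.

One of the classical solvable cases arises when $C$ is a *Monge matrix*, that is,

$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad\text{for all } i<r,\ j<s. \tag{1}$$

Some optimal tour is then *pyramidal*: it runs from $1$ to $n$ on forward arcs and returns on backward arcs [11]. Such a tour can be found in $O(n)$ time [14]. Symmetric Monge matrices [16] and the wider class of Demidenko matrices are solvable as well, see the survey [2].

These results are lost when arcs are forbidden. Following Weiß, Knust, Shakhlevich and Waldherr [17], we give forbidden arcs cost $\infty$ and call $C$ *nearly Monge* if (1) holds whenever its four entries are finite. Forbidding arcs in a Monge matrix yields a nearly Monge matrix, but not every nearly Monge matrix arises in this way [17].

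For the assignment problem with at most $\lambda$ forbidden entries in each row and column, it is shown in [17] that some optimal solution lies in a narrow corridor around the diagonal. The corresponding problem for tours, denoted by TSP$(2,\lambda)$, is left open there, with the question of how far an optimal tour may be from a pyramidal one. Recognizing permuted nearly Monge matrices for fixed $\lambda$ is left open too.

We answer both questions, and we allow much denser sets of forbidden arcs. A *$t$-block* consists of $t$ rows and $t$ columns, not necessarily consecutive, whose $t^2$ common entries are all $\infty$. An instance of TSP$(2,\lambda)$ has no $(\lambda+1)$-block. A matrix without a $t$-block, however, can have $n^{2-O(1/t)}$ forbidden entries. Our results are as follows.

(i) For nearly Monge matrices without a $t$-block, the TSP is solvable in $f(t)\,n^6$ time. If the cities are not given in a nearly Monge order, one can be found in $f(t)\,n^3\log n$ time.

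(ii) TSP$(2,\lambda)$ is solvable in $2^{O(\lambda\log\lambda)}n\log^2n$ time. A hidden order can be found in $2^{O(\lambda^2)}n^2\log n$ time.

(iii) For symmetric nearly Monge matrices, the TSP is polynomial if the graph of allowed edges has bounded independence number. For asymmetric nearly Monge costs on such graphs it is NP-hard.

(iv) For symmetric nearly Demidenko matrices with at most $\lambda$ forbidden edges per city, the TSP is solvable in $n^{O(\lambda)}$ time.

The conditions in (i) and (iii) are the weakest possible among those inherited by subgraphs, in the sense of Corollaries 1 and 2.

**Example 1.** Suppose that jobs with machine settings $x_1\le\dots\le x_n$ are sequenced cyclically, and that a changeover from $i$ to $j$ costs $\varphi(x_j-x_i)$ for a convex function $\varphi$. The cost matrix is Monge. If every job has at most $\lambda$ forbidden successors and at most $\lambda$ forbidden predecessors, we obtain TSP$(2,\lambda)$. Prescribing the successor of one job forbids almost a whole row, but it raises $t$ by at most one. Thus (i) also covers a fixed number of prescribed arcs.

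The corridor arguments of [5,17] do not carry over to tours. A single exchange splits a tour into two cycles, and long arcs can be unavoidable: for $c_{ij}=\max\{j-i,0\}^2$ the only optimal tour contains $(n,1)$. We show instead that the available exchanges in a suitable optimal tour form an outerplanar graph.

Earlier extensions of the classical cases include pyramidal tours with step-backs [7] and paths with prescribed ends in Demidenko matrices [3]. They do not treat general patterns of forbidden arcs. Hamiltonicity of undirected graphs is fixed-parameter tractable in the independence number [10], a result that does not involve costs.

Throughout, an arithmetic operation or an access to an entry takes constant time, $f$ and $g$ denote computable functions, and $\lambda\ge2$ is assumed inside $O$-expressions. Our TSP algorithms also detect instances without a finite tour. Diagonal entries may be finite or infinite, and infinite ones count towards $\lambda$ and $t$.

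Section 2 contains the hardness results and Section 3 deals with recognition. Section 4 establishes the structure of optimal tours, on which the algorithms of Sections 5 and 6 are built. Symmetric matrices are treated in Section 7, and Section 8 concludes.

## 2. NP-hardness for dense sets of forbidden arcs

The *pattern* of $C$ is the bipartite graph on the rows and columns whose edges are the ∞-entries. A matrix with entries $0$ and $\infty$ is always nearly Monge, so our problem contains the directed and undirected Hamiltonian cycle problems [12]. A subgraph-closed class that contains every $K_{t,t}$ contains all bipartite graphs, and one that contains every complete graph contains all graphs. This gives the following.

**Observation 1.** *The TSP with nearly Monge matrices is strongly NP-hard if the patterns range over a subgraph-closed class containing every $K_{t,t}$. The same holds for symmetric nearly Monge matrices if the graphs of forbidden edges range over a subgraph-closed class containing every complete graph.*

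The next result shows that the symmetry of the costs is essential in (iii).

**Theorem 1.** *The TSP with nearly Monge matrices is strongly NP-hard even if the allowed arcs are the two orientations of the edges of a graph whose vertices are covered by three cliques.*

**Proof.** Let $D$ be a digraph on $\{1,\dots,m\}$. Divide $6m$ cities into consecutive groups $G_1,\dots,G_6$ of size $m$, and write $x_h$ for the $x$-th city of $G_h$. The cliques are $G_1\cup G_2$, $G_3\cup G_4$ and $G_5\cup G_6$. Add the edges $x_2x_3$ and $x_4x_5$ for all $x$, and an edge $x_6y_1$ for every arc $(x,y)$ of $D$. Allowed arcs cost

$$c_{ij}=\max\{j-i,0\}^2+\theta_{ij}.$$

Here $\theta_{ij}=-M$ on arcs from $G_2$ to $G_3$, from $G_4$ to $G_5$ and from $G_6$ to $G_1$; $\theta_{ij}=M$ on the reverse arcs; and $\theta_{ij}=0$ inside the cliques. We take $M=5m^3+1$. All other entries, including the diagonal, are $\infty$.

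The first term of $c_{ij}$ is Monge. A finite $2\times2$ submatrix corresponds to a 4-cycle of the graph. No city has neighbors in two cliques other than its own, so this cycle lies in at most two cliques. There $\theta_{ij}$ has the form $\phi(i)-\phi(j)$ and cancels in (1). Hence $C$ is nearly Monge.

Consider a tour of cost at most $5m^3-3mM$. Every arc with $\theta=-M$ has its tail in an even group, so the tour has exactly $3m$ such arcs and none with $\theta=M$. Its other arcs therefore lead from $G_1$ to $G_2$, from $G_3$ to $G_4$ and from $G_5$ to $G_6$. For each $h\le5$, the $m$ arcs from $G_h$ to $G_{h+1}$ have average length $m$. Their squared lengths sum to at least $m^3$, with equality only if all of them are of the form $(x_h,x_{h+1})$. So the tour consists of the paths $x_1,\dots,x_6$, joined along a Hamiltonian cycle of $D$. Conversely, every Hamiltonian cycle of $D$ gives such a tour. □

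## 3. Recognizing permuted nearly Monge matrices

Deciding whether the rows and columns of a matrix can be permuted to make it nearly Monge is NP-complete in general [6,17]. A polynomial algorithm is known for symmetric matrices in which only the diagonal is missing [6].

**Theorem 2.** *For a matrix without a $t$-block, one can decide in $f(t)\,n^3\log n$ time whether some orders of the rows and columns make it nearly Monge, and find them. With at most $\lambda$ forbidden entries in each row and column, $2^{O(\lambda^2)}n^2\log n$ time suffices. The same bounds hold if rows and columns must receive the same order.*

**Proof.** Call orders *valid* if they make the matrix nearly Monge. For a pair $p=(j,s)$ of columns, define $\delta_p(i)=c_{is}-c_{ij}$ on the rows in which both entries are finite. Orders are valid exactly if every $\delta_p$ is non-increasing when $j$ precedes $s$, and non-decreasing otherwise.

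We say that $p$ *separates* two rows if $\delta_p$ is defined on both and takes different values. A pair of columns is *active* if it separates some two rows, and a pair of rows is *active* if it is separated by some pair of columns. A finite $2\times2$ submatrix with equal diagonal sums satisfies (1) in every order. In any other finite $2\times2$ submatrix both pairs are active. Hence orders that agree with valid orders on all active pairs are themselves valid.

Two active column pairs $p,q$ are *linked* if they separate the same two rows. In a valid order, the direction in which $\delta_p$ is monotone then determines the direction of $\delta_q$.

Linkage can be tested in $O(n)$ time, because it holds exactly if both functions are non-constant on their common domain. Indeed, suppose that $p$ separates rows $a,b$ of that domain and $q$ does not. Any row of the domain on which $\delta_q$ has another value is then separated by both $p$ and $q$ from $a$ or from $b$.

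*Bounding the number of pairwise unlinked pairs.* Fix valid orders. For an active pair $p$, let $a_p$ and $b_p$ be the first and last rows in the domain of $\delta_p$. Since $\delta_p$ is monotone and non-constant, $p$ separates these rows. So pairs with the same $(a_p,b_p)$ are linked, and it suffices to count the possible values of $(a_p,b_p)$.

Call a column *bad* if it has at least $t$ forbidden entries among the first $2t-1$ rows or among the last $2t-1$ rows. There are at most $h=2(t-1)\binom{2t-1}{t}$ bad columns. If neither column of $p$ is bad, then $a_p$ is among the first and $b_p$ among the last $2t-1$ rows.

For a bad column $j$, let $A$ and $B$ be its first $t$ and last $t$ rows with finite entries, or all such rows if there are fewer. As there is no $t$-block, all but at most $2(t-1)$ of the active pairs containing $j$ have $a_p\in A$ and $b_p\in B$. Thus at most

$$\kappa=(2t-1)^2+h\,(t^2+2t)$$

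active pairs are pairwise unlinked. With at most $\lambda$ forbidden entries per column and $t=\lambda+1$, no column is bad and we may take $\kappa=(2\lambda+1)^2$.

*The algorithm.* Take a family $\mathcal P$ of active column pairs that together separate every active row pair. Select greedily a maximal subfamily of pairwise unlinked pairs, and reject if it has more than $\kappa$ members. Each choice of directions for its members determines directions on all of $\mathcal P$. The correct choice thereby determines the order of every active row pair.

After sorting, the precedence constraints imposed by one function $\delta_p$ form a digraph of size $O(n)$, with an auxiliary node between consecutive level sets. Topological sorting therefore yields a row order in $O(n|\mathcal P|)$ time per choice. Treat the columns in the same way, and test each of the at most $4^\kappa$ combinations for validity. If a common order is required, sort the union of the two digraphs. If valid orders exist, the correct combination succeeds.

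In general we let $\mathcal P$ consist of all active pairs. Validity is tested in $O(n^3)$ time by checking all functions $\delta_p$, which gives the first bound.

For the second bound, fix $2\lambda+1$ reference columns. Any active row pair has finite entries in one of them, and is separated by a pair containing that column. So $|\mathcal P|\le(2\lambda+1)n$ suffices. Moreover, if $r-i>2\lambda+1$ in a finite quadruple of (1), then some intermediate row is finite in both columns, and (1) is the sum of two inequalities for closer rows. The same applies to columns. Hence validity can be tested in $O(\lambda^2n^2)$ time. □

From now on the cities are numbered so that $C$ has the stated property.

## 4. The window property of optimal tours

Assume that $C$ is nearly Monge and that a finite tour exists. An optimal tour is *reduced* if it maximizes the sum of the products $ij$ over its arcs $(i,j)$ among all optimal tours.

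Two arcs $(i,s)$ and $(r,j)$ of a tour form an *inversion* if $i<r$ and $j<s$. Exchanging their heads produces $(i,j)$ and $(r,s)$. The inversion is *free* if both new entries are finite, and *blocked* otherwise. The exchange at a free inversion does not increase the cost, by (1), and it increases the sum of products by $(r-i)(s-j)>0$.

**Statement 1.** *The graph whose vertices are the arcs of a reduced tour and whose edges are its free inversions is outerplanar.*

**Proof.** Place the arcs on a circle in the order in which they are traversed, and draw the free inversions as chords. Suppose that chords $\{e,e'\}$ and $\{a,a'\}$ cross. Exchanging the heads of $e$ and $e'$ splits the tour into two cycles, one containing $a$ and the other $a'$. Exchanging the heads of $a$ and $a'$ patches these cycles together. The result is an optimal tour with a larger sum of products, a contradiction. □

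We use three standard facts: an outerplanar graph has a vertex of degree at most two, has at most twice as many edges as vertices, and contains no $K_{2,3}$.

*Cut $k$* separates the cities $1,\dots,k$ from the others. A *window* is a set $W$ of consecutive cities. An arc *jumps over* $W$ if one of its ends is smaller than all cities of $W$ and the other is larger. A city $v$ is *heavy for* $W$ if at least $t$ arcs from $v$ to $W$, or at least $t$ arcs from $W$ to $v$, are forbidden. In the absence of a $t$-block, at most $2(t-1)\binom{|W|}{t}$ cities are heavy for $W$.

**Theorem 3 (window property).** *Let $C$ be nearly Monge without a $t$-block, and put $\mu=8^t$ and $w=2\mu+4t-1$. In every reduced tour,*

*(a) each cut is crossed by at most $\mu$ arcs in each direction;*

*(b) for each window $W$ of $w$ cities, at most one of the arcs jumping over $W$ has no end that is heavy for $W$.*

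*For* TSP$(2,\lambda)$*, each cut is crossed by at most $2\lambda+2$ arcs in each direction, and at most one arc jumps over any window of $8\lambda+7$ cities.*

**Proof.** A cut is crossed by equally many forward and backward arcs, say $m$ of each. Any such forward arc $(i,s)$ and backward arc $(r,j)$ form an inversion. By Statement 1, at most $4m$ of these $m^2$ inversions are free.

The positions $(i,j)$ range over an $m\times m$ submatrix, and so do the positions $(r,s)$. By the Kővári–Sós–Turán theorem [13], such a submatrix without a $t$-block has at most $(t-1)^{1/t}m^{2-1/t}+(t-1)m$ forbidden entries. Consequently

$$m\le4+4m^{1-1/t}+2(t-1).$$

If $m>8^t$, then $4m^{1-1/t}<m/2$, and so $m<4t+4\le8^t$, a contradiction. This proves (a).

By (a), at most $2\mu$ arcs leave $W$. So at least $w-2\mu=4t-1$ arcs have both ends in $W$. Each of these inner arcs forms an inversion with every arc $(u,v)$ that jumps over $W$. The exchange creates an arc from $u$ to $W$ and an arc from $W$ to $v$.

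If neither $u$ nor $v$ is heavy for $W$, then at most $2(t-1)$ of these inversions are blocked. Two such jumping arcs would form free inversions with at least $4t-1-4(t-1)=3$ common inner arcs. This is a $K_{2,3}$, so (b) follows.

For TSP$(2,\lambda)$, each of the $2m$ arcs at a cut belongs to at most $2\lambda$ blocked inversions. One of them has at most two free inversions with the others, so $m\le2\lambda+2$. Now repeat the proof of (b) with $\mu=2\lambda+2$ and $t=\lambda+1$. Then $w=8\lambda+7$, and no city is heavy. □

A pyramidal tour crosses each cut once in each direction, and at most one of its arcs jumps over any single city. Theorem 3 thus measures the deviation asked for in [17].

Both bounds for TSP$(2,\lambda)$ have the right order. If all arcs among the first $\lambda$ cities are forbidden, then every finite tour crosses cut $\lambda$ exactly $\lambda$ times in each direction. If all arcs between city $1$ and the next $\lambda$ cities are forbidden, then two arcs jump over those cities.

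## 5. A fixed-parameter algorithm for matrices without a $t$-block

Property (a) permits dynamic programming over systems of boundedly many paths, as in [15], but the exponent of $n$ would grow with $t$. To avoid this we use (b). It lets us choose all but two of the relevant path ends from a set of polylogarithmic size.

**Theorem 4.** *The TSP with a nearly Monge matrix without a $t$-block is solvable in $f(t)\,n^6$ time.*

**Proof.** Let $\mu$ and $w$ be as in Theorem 3. Partition the cities into windows of size $w$. The last window may be shorter; no arc jumps over it. Arrange the windows as the nodes of a balanced binary search tree.

For a node $x$, let $W_x$ be its window and $I_x$ the union of the windows in its subtree. Then $I_x$ is an interval, and the windows adjacent to it belong to ancestors of $x$.

Let $Z_x$ be the set of cities that lie in $W_y$ or are heavy for $W_y$, where $y$ ranges over $x$ and its ancestors. For $v\in W_x$ write $Z(v)=Z_x$, and put

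$$Y_x=\bigcup_{v\in Z_x}Z(v).$$

These sets can be computed in $f(t)\,n^2$ time. They satisfy

$$Z_x\subseteq Y_x,\qquad |Y_x|\le g(t)\log^2n,\qquad Z_x\subseteq Z(v)\ \text{ for all } v\in I_x. \tag{2}$$

*Distributing the arcs over the tree.* Fix a reduced tour. Call one of its arcs *anchored* if its ends can be named $u,v$ so that $u\in Z(v)$. Fix such a naming, and let the *home* of the arc be the node containing $v$. Call every other arc *loose*, and let its home be the lowest common ancestor of the nodes containing its ends.

Consider a loose arc with home $x$. By (2), neither end is in $Z_x$. So its ends lie below the two different children of $x$, it jumps over $W_x$, and neither end is heavy for $W_x$. By Theorem 3(b), each node is the home of at most one loose arc. It is also the home of at most $2w$ anchored arcs, all with both ends in $Z_x$.

Let $P_x$ be the set of arcs whose home lies in the subtree of $x$.

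*Signatures.* A *partial tour* is a set of allowed arcs with distinct tails, distinct heads and no cycle of length less than $n$. Its *signature* $(T,H,\pi)$ consists of its set of tails, its set of heads, and the set of pairs (first city, last city) of its maximal paths. For a tour, $\pi$ is empty. The signatures of several partial tours determine whether they combine disjointly into a partial tour, and what its signature is.

The *deviations* of a signature at node $x$ are the elements of the symmetric differences $T\triangle I_x$ and $H\triangle I_x$. A city in both is counted twice. The signature is *admissible* at $x$ if it has at most $4\mu$ deviations and at most two of them lie outside $Y_x$.

We claim that the signature of $P_x$ is admissible. A deviation is an end $z$ of a tour arc $e$ such that exactly one of the conditions $z\in I_x$ and $e\in P_x$ holds. An arc with both ends in $I_x$ belongs to $P_x$, and an arc with no end in $I_x$ does not. So deviations come only from arcs with exactly one end in $I_x$, and each such arc gives one. By Theorem 3(a) there are at most $4\mu$ of these arcs.

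Each of them has an end in a window adjacent to $I_x$ or jumps over such a window. By Theorem 3(b), all but at most two of them therefore have an end in $Z_x$. Let $e$ be one with an end in $Z_x$.

- Suppose that $e$ is anchored, with $u\in Z(v)$. Then $e\in P_x$ exactly if $v\in I_x$, so the deviation is $u$. Whether $u\in Z_x$ or $v\in Z_x$, we have $u\in Y_x$.
- Suppose that $e$ is loose, with ends $v\in I_x$ and $u\notin I_x$. Then $e\notin P_x$, so the deviation is $v$. Since $u\notin Z(v)\supseteq Z_x$, the end in $Z_x$ is $v$.

This proves the claim.

The first city of a path lies in $T\setminus H$ and is therefore a deviation. So $\pi$ is a bijection between two sets of at most $4\mu$ cities, and the number of admissible signatures at a node is at most

$$(2n+1)^2\,(2|Y_x|+1)^{4\mu}\,(4\mu)!. \tag{3}$$

*The dynamic program.* Process the tree from the leaves upwards. At each node, keep for every admissible signature the cheapest partial tour found. A missing child supplies only the empty set.

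At node $x$, try all combinations of

- one entry from each child,
- at most $2w$ arcs with both ends in $Z_x$, and
- at most one further arc, joining a deviation of one chosen entry to a deviation of the other.

Accept a combination if it is a disjoint union that forms a partial tour with an admissible signature.

The arcs with home $x$ are among the choices tried, because the ends of a loose arc with home $x$ are deviations of the sets $P_y$ of the two children $y$. By induction, the table at $x$ contains an entry with the signature of $P_x$ and no greater cost. At the root, the entry with $T=H=\{1,\dots,n\}$ is thus an optimal tour.

Store each signature by its deviations and $\pi$, with pointers for recovering the arcs. Checking a combination then involves only the deviations, the new arcs and $W_x$. By (2) and (3), a node takes $n^4(g(t)\log n)^{g(t)}$ time, for a suitable $g$. There are at most $n$ nodes, and $(g(t)\log n)^{g(t)}\le f(t)\,n$ for a suitable $f$. □

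Together with Observation 1 this gives a dichotomy.

**Corollary 1.** *Let $\mathcal F$ be a subgraph-closed class of bipartite graphs. The TSP with nearly Monge matrices whose pattern belongs to $\mathcal F$ is solvable in $O(n^6)$ time if some $K_{t,t}$ is not in $\mathcal F$. Otherwise it is strongly NP-hard.*

## 6. A nearly linear algorithm for problem TSP$(2,\lambda)$

We first adapt the standard divide-and-conquer search for row minima [1] to forbidden entries. Searching under finite perturbations of a Monge matrix is studied in [4].

**Statement 2.** *Let $A$ be a nearly Monge matrix with $m$ rows and columns in total and at most $\lambda$ forbidden entries in each of them. All row minima of $A$ can be found in $O(\lambda m\log m)$ time.*

**Proof.** Read the middle row $i$ and all columns that are forbidden in it. If the row has no finite entry, the whole matrix has been read. Otherwise let $j^*$ be a position of its minimum. Read column $j^*$ and all rows that are forbidden in it.

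For an unread entry $(r,j)$, both $a_{ij}$ and $a_{rj^*}$ are finite. If $r>i$ and $j<j^*$, or if $r<i$ and $j>j^*$, then

$$a_{ij}+a_{rj^*}\le a_{ij^*}+a_{rj}.$$

As $a_{ij^*}\le a_{ij}$, it follows that $a_{rj^*}\le a_{rj}$. So it suffices to recurse on the rows $r<i$ with the columns $j\le j^*$, and on the rows $r>i$ with the columns $j\ge j^*$. Each of the $O(\log m)$ levels takes $O(\lambda m)$ time. □

**Theorem 5.** *Problem* TSP$(2,\lambda)$ *is solvable in $2^{O(\lambda\log\lambda)}n\log^2n$ time.*

**Proof.** Partition the cities into windows $W_1,\dots,W_N$ of size $w=8\lambda+7$, the last one possibly shorter. Put $V_k=W_1\cup\dots\cup W_k$. If $N=1$ we enumerate all tours.

For $k<N$, the arcs of a reduced tour inside $V_k$ cover $V_k$ by paths. A single city counts as a path with two ends. Each path end outside $W_k$ belongs to an arc jumping over $W_k$. By Theorem 3 there is at most one such *far end*.

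The *shape* $p$ of the cover is its set of pairs (first city, last city), with the far end, if any, replaced by a symbol $*$.

*A layered network.* Layer $k<N$ has a node $(k,p)$ for each shape without $*$. It also has a node $(k,p,u)$ for each shape with $*$ and each possible far end $u\in V_{k-1}$. Layer $N$ has a single node, representing a tour.

A transition from layer $k$ to layer $k+1$ adds arcs, each of which joins a city of $W_{k+1}$ to another city of $W_{k+1}$ or to a path end. The result must be a cover with at most one far end or, in the last layer, a tour. The nodes of layer 1 are initialized by enumeration.

Every path through the network describes a tour of the same cost, and every reduced tour is described by a path. So we need a shortest path. The number of shapes, and the number of transitions out of a node, are bounded by some $K=2^{O(\lambda\log\lambda)}$.

Denote the distances to the nodes by $D(k,p)$ and $D(k,p,u)$. A transition out of $(k,p,u)$ is of one of two kinds.

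- It keeps the far end and leads to a node $(k+1,q,u)$. The least cost $M_k(p,q)$ of such a transition does not depend on $u$.
- It joins $u$ to a city $v\in W_{k+1}$. It then depends on $u$ only through the cost $c^p(u,v)$ of that arc. This cost is $c_{uv}$ if $*$ is a last city in $p$, and $c_{vu}$ if it is a first city.

Put $\sigma(u)=k$ for $u\in W_{k-1}$, and $\rho(v)=k$ for $v\in W_{k+1}$. Call the distances $D(k,p)$, and the distances $D(k,p,u)$ with $\sigma(u)=k$, the *basic values* of layer $k$. The other distances satisfy

$$D(k,\cdot,u)=D(\sigma(u),\cdot,u)\otimes M_{\sigma(u)}\otimes\dots\otimes M_{k-1}, \tag{4}$$

where $\otimes$ is the min-plus product. We do not compute all of them. The basic values of layer $k+1$ follow in $K^{O(1)}$ time from those of layer $k$ and from the quantities

$$E(p,v)=\min_{u:\ \sigma(u)\le k}\big\{D(k,p,u)+c^p(u,v)\big\},\qquad \rho(v)=k. \tag{5}$$

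*Evaluating* (5). We process the range of layers $[1,N-1]$ recursively. For a single layer $k$, compute its basic values and enter the terms with $\sigma(u)=\rho(v)=k$ into (5).

For a range $[a,b]$ with $a<b$, let $h=\lfloor(a+b)/2\rfloor$. First process $[a,h]$. Next enter all terms with $\sigma(u)\in[a,h]$ and $\rho(v)\in[h+1,b]$. Then process $[h+1,b]$. In this way every term is entered before it is needed.

In the middle step, split the product (4) at layer $h$. The contribution to $E(p,v)$ is

$$\min_q\Big\{\big(M_h\otimes\dots\otimes M_{\rho(v)-1}\big)(q,p)+\min_{u:\ \sigma(u)\in[a,h]}\big\{D(h,q,u)+c^q(u,v)\big\}\Big\}.$$

Here we used that a kept far end remains a first city or remains a last city, so that $c^p=c^q$ in every finite term.

All matrix products required, including those giving $D(h,q,u)$, are prefix and suffix products. They take $K^{O(1)}(b-a)$ time. For fixed $q$, discard the cities $u$ with $D(h,q,u)=\infty$. The inner minima are then the row minima of a submatrix of $C$ or of its transpose, with constants added to the columns. Statement 2 applies to this matrix.

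The middle step thus takes $K^{O(1)}(b-a)\log n$ time, and the whole recursion takes $K^{O(1)}n\log^2n$ time. One last transition gives the optimal cost, and the stored minimizers give a tour. □

## 7. Symmetric versions of the problem

For symmetric costs, a part of a tour can be reversed at no charge, which provides further exchanges. In this section we fix an optimal finite tour that minimizes the *span*, the sum of $|i-j|$ over its edges $ij$. We orient this tour in either direction.

### 7.1. Dynamic programming over intervals

An edge *leaves* an interval if exactly one of its ends is in it. For $b\ge2$, a tour is *$b$-decomposable* if $\{1,\dots,n\}$ can be split recursively into single cities so that

- each step divides an interval into at most five smaller intervals, and
- at most $b$ edges of the tour leave any interval that occurs.

**Statement 3.** *If some optimal tour is $b$-decomposable, an optimal tour can be found in $n^{O(b)}$ time.*

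**Proof.** We may assume $b\le n$. For every proper interval and every set of at most $b/2$ pairs of cities, store the cheapest cover found of the interval by paths with these pairs as ends.

Process the intervals by increasing length. Try every split into at most five parts, every choice of stored covers, and every set of edges joining their path ends. Keep the results that are covers by at most $b/2$ paths or, for the whole set of cities, tours. There are $n^{O(b)}$ possibilities.

Covers with the same pairs of ends are interchangeable. Induction along the decomposition therefore shows that an optimal tour is found. □

### 7.2. Nearly Monge matrices on graphs of bounded independence number

**Theorem 6.** *The TSP with a symmetric nearly Monge matrix is solvable in $n^{O(4^\alpha)}$ time if the graph of allowed edges has independence number at most $\alpha$.*

**Proof.** Let $(i,j)$ and $(i',j')$ be forward arcs crossing the same cut. Replacing them by the edges $ii'$ and $jj'$, and reversing the path between them, gives a tour of smaller span. If both new edges are allowed, then (1) for the rows $i<j'$ and the columns $i'<j$ gives

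$$c_{ii'}+c_{j'j}\le c_{ij}+c_{j'i'}.$$

This contradicts the choice of the tour.

Hence any two forward arcs at a cut have non-adjacent tails or non-adjacent heads. Color each pair accordingly. There is no monochromatic set of $\alpha+1$ arcs, so the Ramsey bound $R(\alpha+1,\alpha+1)\le4^\alpha$ of [8] shows that there are fewer than $4^\alpha$ forward arcs at the cut.

Splitting off one city at a time shows that the tour is $(2\cdot4^\alpha)$-decomposable. Now apply Statement 3. □

Note that the hypothesis permits almost a fraction $1-1/\alpha$ of all edges to be forbidden.

**Corollary 2.** *Let $\mathcal G$ be a subgraph-closed class of graphs. The TSP with symmetric nearly Monge matrices whose forbidden edges form a graph in $\mathcal G$ is polynomially solvable if some complete graph is not in $\mathcal G$. Otherwise it is strongly NP-hard.*

### 7.3. Nearly Demidenko matrices

We call a symmetric matrix *nearly Demidenko* if

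$$c_{ij}+c_{kl}\le c_{ik}+c_{jl}\qquad\text{for all } i<j<k<l \tag{6}$$

whenever the four entries are finite. This class contains the symmetric nearly Monge matrices. It also contains the Kalmanson matrices with arbitrary edges forbidden, and in particular Euclidean distances of points in convex position, numbered along their convex hull [2].

Edges $ik$ and $jl$ with $i<j<k<l$ are said to *cross*. Replacing them by $ij$ and $kl$ decreases the span.

**Theorem 7.** *The TSP with a symmetric nearly Demidenko matrix and at most $\lambda$ forbidden edges per city is solvable in $n^{O(\lambda)}$ time.*

**Proof.** Suppose that two crossing arcs have the same direction. Then the replacement joins their tails and joins their heads, and it yields a tour. By the choice of the tour, one of the two new edges is forbidden. Therefore

$$\text{each arc crosses at most } 2\lambda \text{ arcs of its own direction.} \tag{7}$$

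*Every edge is crossed at most $\chi=16\lambda+6$ times.* Orient the tour so that the given edge is a forward arc $e=(i,k)$. A *visit* is a maximal subpath of the tour within $\{i+1,\dots,k-1\}$. Every arc crossing $e$ enters or exits a visit.

Call a visit *regular* if

- it is entered by an arc $(l,j)$ with $l>k$ such that $ij$ and $kl$ are allowed, and
- it exits to a city smaller than $i$.

At most two visits are entered from $k$ or exit to $i$. By (7), at most $2\lambda$ are entered or exited by a forward arc crossing $e$. At most $2\lambda$ others are irregular because $ij$ or $kl$ is forbidden. So at most $4\lambda+2$ visits are irregular.

Follow the tour from $e$, and let $(l,j)$ be the arc entering the last regular visit. Each earlier regular visit, together with its entering and exiting arcs, leads from a city above $k$ to a city below $i$ and avoids $j$. It therefore contains an arc $(r,s)$ with $s<j<r$. Different visits give different arcs, and $s\ne i$.

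If $s<i$, then $(r,s)$ is the exiting arc. So $s<j<r<l$, and $(r,s)$ crosses the backward arc $(l,j)$. By (7) this happens at most $2\lambda$ times.

Otherwise $i<s<j<r$. The tour has the form

$$i\to k\ \cdots\ r\to s\ \cdots\ l\to j\ \cdots\ i,$$

and we compare it with the tour

$$i\to s\ \cdots\ l\to k\ \cdots\ r\to j\ \cdots\ i.$$

If $is$ and $jr$ are allowed, then (6) gives

$$c_{ij}+c_{kl}\le c_{ik}+c_{jl},\qquad c_{is}+c_{jr}\le c_{ij}+c_{sr}.$$

Adding these inequalities shows that the second tour is also optimal. It has smaller span, a contradiction. Thus $is$ or $jr$ is forbidden, which happens for at most $2\lambda$ arcs $(r,s)$.

There are consequently at most $4\lambda+1$ regular visits and at most $8\lambda+3$ visits in total. This gives the bound $\chi$.

*The tour is $b$-decomposable for $b=2\chi+4$.* The argument is a simple variant of the triangulation of outer $k$-planar drawings in [9]. Let $I$ be an interval of at least two cities that is left by at most $b$ edges. Choose $x\in I$ so that at most $b/2$ of these edges have their inner end below $x$, and at most $b/2$ have it above $x$.

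Suppose first that no tour edge $uv$ inside $I$ has $u<x<v$. Split $I$ into $\{x\}$ and the parts on either side of $x$. Each part is left by at most $b/2+2\le b$ edges.

Otherwise take such an edge $uv$ with $v-u$ maximal. Split $I$ into $\{u\}$, $\{v\}$ and the three remaining intervals, omitting empty ones. An edge leaving the middle interval crosses $uv$ or is incident with $u$ or $v$, so there are at most $\chi+2$ such edges. By maximality, no edge joins the two outer intervals. Each of them is therefore left by at most $b/2+\chi+2=b$ edges.

Statement 3 completes the proof. □

## 8. Conclusions

The Monge case of the TSP remains tractable after many arcs are forbidden. Among subgraph-closed restrictions, the only obstacle is a large forbidden block in general, and a large forbidden clique for symmetric costs. Table 1 collects the bounds.

**Table 1.** Complexity of the TSP with forbidden arcs.

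| Costs | Restriction | Complexity | Reference |
|---|---|---|---|
| Nearly Monge | At most $\lambda$ forbidden entries per row and column | $2^{O(\lambda\log\lambda)}n\log^2n$ | Theorem 5 |
| Nearly Monge | No $t$-block | $f(t)\,n^6$ | Theorem 4 |
| Nearly Monge | Allowed graph covered by three cliques | Strongly NP-hard | Theorem 1 |
| Symmetric nearly Monge | Allowed graph has independence number at most $\alpha$ | $n^{O(4^\alpha)}$ | Theorem 6 |
| Symmetric nearly Demidenko | At most $\lambda$ forbidden edges per city | $n^{O(\lambda)}$ | Theorem 7 |

Several questions remain. We do not know whether the logarithmic factors in Theorem 5 can be removed, which would match the bound of [14] for Monge matrices. We also do not know whether Theorems 6 and 7 can be improved to fixed-parameter algorithms. For Theorem 6 this would extend the Hamiltonicity result of [10] to Monge costs. Finally, the proof of Theorem 1 relies on the fact that (1) is required only for finite quadruples. We leave open whether that problem stays hard when the matrix is obtained from a complete Monge matrix by forbidding edges.
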